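# CONVEXITY, METRIC ENTROPY AND THE AFFINITY BOUNDEDNESS CONDITION

Claude

*Autonomous unpublished manuscript*

Suppose $\Theta$ is a set of probability densities whose metric entropy in the Hellinger distance has order $\varepsilon^{-\alpha}$. Haussler and Opper showed that the cumulative minimax relative entropy risk for $n$ observations is then $n^{\alpha/(\alpha+2)}$, up to a power of $\log n$, provided that for some $\lambda>0$ the $(1+\lambda)$-affinities between the members of $\Theta$ and one fixed density are bounded. We ask when this proviso is itself a consequence of the entropy bound.

For convex $\Theta$ it is a consequence whenever $\alpha<\max(2/\lambda,\,1+1/\lambda)$. In this range the covering entropy in the Rényi divergence of order $1+\lambda$ has the same order as the Hellinger entropy, and the cumulative risk in that divergence has exact order $n^{\alpha/(\alpha+2)}$. Outside this range the risk can be infinite for a single observation, with only the pair $\lambda=1$, $\alpha=2$ left undecided. For relative entropy there is no restriction on $\alpha$, so both the boundedness assumption and the logarithmic gap disappear. No smoothness, envelope or bound on likelihood ratios is assumed.

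*Key words and phrases.* Hellinger distance, relative entropy, Rényi divergence, metric entropy, minimax risk, convex family, change of density.

## 1. Introduction.

A basic principle of density estimation, going back to Le Cam [9] and Birgé [2], is that the difficulty of a problem can be read from the number of Hellinger balls needed to cover the family of possible densities. In data compression and sequential prediction, however, the loss is the relative entropy. This loss is sensitive to large likelihood ratios on sets of small probability, which the Hellinger distance hardly sees. Results that pass from one to the other therefore carry two hypotheses, one on the size of the family and one on the tails of its likelihood ratios.

Haussler and Opper [6] used a particularly weak hypothesis of the second kind, the affinity boundedness condition, and showed by an example that it cannot simply be omitted. Their example consists of many distributions, each placing a little mass at a point of its own. It has small entropy only because it does not contain the mixtures of its members. Many families of interest do contain them, among these being mixture models, monotone densities and densities in a ball of a function space.

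In this paper we show that for convex families the hypothesis on size implies the hypothesis on tails, and we determine how much integrability a given entropy exponent provides. The result resembles the Sobolev embedding theorem, with metric entropy in place of smoothness and with no structure on the space of observations. It also holds locally, on small Hellinger balls, and this gives the risk up to a constant factor.

Sections 2 and 3 contain the definitions, the question and a comparison with earlier work. The bounds are stated and proved in Section 4, and growth rates are derived from them in Section 5. The examples in Section 6 show that the bounds are sharp. Section 7 lists what remains open.

## 2. Notation and standing assumptions.

Let $Y$ be a complete separable metric space with a $\sigma$-finite Borel measure $\nu$. Densities and integrals on $Y$ are taken with respect to $\nu$. The family $\Theta$ is a set of probability densities, and $p^n$ is the $n$-fold product of $p$.

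The Hellinger distance is defined by $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and $h^2(p,q)\le\int|p-q|$. The *metric entropy* $\mathscr K_\varepsilon$ is the logarithm of the least number of sets of Hellinger diameter at most $\varepsilon$ that cover $\Theta$. We assume it is finite for all $\varepsilon>0$. Two simple facts will be used repeatedly.

1. Every $B\subseteq\Theta$ contains an *$\varepsilon$-net* of at most $\exp\mathscr K_\varepsilon$ points, that is, a subset within distance $\varepsilon$ of every member of $B$.
2. Since $h^2$ is jointly convex, a set and its convex hull have the same diameter. So if $\Theta$ is convex, the covering sets may be taken to be convex subsets of $\Theta$.

For $\lambda>0$, the *$(1+\lambda)$-affinity* and the *Rényi divergence* are

$$\rho_{1+\lambda}(p,q)=\int p^{1+\lambda}q^{-\lambda},\qquad I_{1+\lambda}(p\|q)=\frac1\lambda\log\rho_{1+\lambda}(p,q).$$

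For $\lambda=0$ we let $I_1$ be the relative entropy $D_{KL}(p\|q)=\int p\log(p/q)$. These divergences are additive over products, nondecreasing in $\lambda$ and at least $h^2$.

We write $x_+=\max(x,0)$, and $f\asymp g$ if $f/g$ is asymptotically bounded away from $0$ and $\infty$. The letters $C$ and $c$ denote positive constants that may change from line to line.

## 3. Statement of the problem: does small entropy imply bounded affinity?

A strategy for predicting $n$ observations in sequence is a density $Q$ on $Y^n$. The *cumulative minimax risk of order* $1+\lambda$ is

$$R_n^{(\lambda)}=\inf_Q\sup_{p\in\Theta}I_{1+\lambda}(p^n\|Q).$$

It is nondecreasing in $n$ and in $\lambda$. The quantity $R_n=R_n^{(0)}$ is the minimax relative entropy risk of [6], and it bounds the mutual information between the parameter and the sample under every prior. For $\lambda>0$ we obtain the minimax Rényi redundancy, studied for finite alphabets in [16]. The *$(1+\lambda)$-affinity boundedness condition* of [6] is the statement $R_1^{(\lambda)}<\infty$.

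Let $\mathscr K_\varepsilon^{(\lambda)}$ be the logarithm of the least size of a set of densities that contains, for each $p\in\Theta$, some $q$ with $I_{1+\lambda}(p\|q)\le\varepsilon^2$. Taking $Q$ to be the uniform mixture of these $q^n$ gives

$$R_n^{(\lambda)}\le\mathscr K_\varepsilon^{(\lambda)}+n\varepsilon^2.\tag{1}$$

In the other direction, for every family,

$$\mathscr K_\varepsilon^{(\lambda)}\ge\mathscr K_{2\varepsilon},\qquad R_n\ge\sup_{\varepsilon>0}\min\{\mathscr K_\varepsilon,\,n\varepsilon^2/8\}-\log2.\tag{2}$$

The first inequality holds because $I_{1+\lambda}\ge h^2$. The second is part 1 of Lemma 7 in [6].

Our question is the following. Suppose that $\Theta$ is convex and that, for some $L$ and $\alpha>0$,

$$\mathscr K_\varepsilon\le(L/\varepsilon)^\alpha\quad\text{for all }\varepsilon>0.\tag{3}$$

For which $\lambda$ must the affinity boundedness condition hold, and for which $\lambda$ do the lower bounds (2) have the right order?

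Earlier upper bounds begin from a hypothesis on likelihood ratios. Under (3) and the affinity condition, [6] gives $R_n=O((n\log n)^{\alpha/(\alpha+2)})$. The logarithm is removed there if $D_{KL}\le Ch^2$ for all nearby pairs in $\Theta$. Yang and Barron [17] obtain rates from the covering entropy $\mathscr K^{(0)}_\varepsilon$ and compare it with metric entropies under boundedness assumptions. Conditions for comparing $D_{KL}$ with $h^2$ are given by Birgé [2], Wong and Shen [15] and Kaji [8]. Jia, Polyanskiy and Wu [7] prove $D_{KL}\le Ch^2$ for Gaussian mixtures with compactly supported mixing distributions, and show that it can fail for subgaussian ones. Shrotriya and Neykov [14] find exact rates for convex families of uniformly bounded densities.

The closest work we know is that of Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [5]. They treat the convex hull of $M$ arbitrary densities and use convexity to construct relative entropy covers of Hellinger balls, with no assumption on ratios. Their covers have size exponential in $M$. Here the number of generators plays no role, and the family may be infinite dimensional.

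## 4. Bounds on the risk of a convex family.

Define $\alpha^*(0)=\infty$ and

$$\alpha^*(\lambda)=\begin{cases}2/\lambda,&0<\lambda\le1,\\ 1+1/\lambda,&1\le\lambda<\infty.\end{cases}$$

**THEOREM 1.** *Let $\lambda\ge0$, and let $\Theta$ be a convex family satisfying (3) with $\alpha<\alpha^*(\lambda)$. There is a constant $C$, depending only on $L$, $\alpha$ and $\lambda$, such that*

1. *$\mathscr K_\varepsilon^{(\lambda)}\le C\varepsilon^{-\alpha}$ for $0<\varepsilon\le1$;*
2. *$R_n^{(\lambda)}\le Cn^{\alpha/(\alpha+2)}$ for $n\ge1$.*

*In particular, if $\lambda>0$, the $(1+\lambda)$-affinity boundedness condition holds. If moreover $\mathscr K_\varepsilon\asymp\varepsilon^{-\alpha}$, both bounds give the exact order.*

For relative entropy we can treat any growth of the metric entropy. Let

$$F(t)=\inf_{\varepsilon>0}\{\mathscr K_\varepsilon+t\varepsilon^2\}.$$

**THEOREM 2.** *For every convex $\Theta$ and every $n\ge1$,*

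$$\frac{F(n)}{16}-\log2\ \le\ R_n\ \le\ 8n\int_n^\infty\frac{F(t)}{t^2}\,dt.$$

The lower bounds in both theorems come from (2). We believe the upper bounds are new. We first prove three lemmas, from which we obtain Theorem 2 and the case $\lambda\le1$ of Theorem 1. The case $\lambda>1$ needs a different method.

### 4.1. *One-sided Hellinger distances.*

For $t\ge1$ let

$$\psi_t(p,q)=\int\big(\sqrt p-\sqrt{tq}\big)_+^2.$$

This measures the part of $p$ that is not dominated by $tq$. It is nonincreasing in $t$, convex in $q$ and at most $h^2(p,q)$.

**LEMMA 1.** *For all densities $p,q$ and all $\lambda\ge0$,*

$$I_{1+\lambda}(p\|q)\le2(1+\lambda)h^2(p,q)+(1+\lambda)(1+2\lambda)\int_1^\infty\psi_t(p,q)\,t^{\lambda-1}\,dt.$$

PROOF. If $p$ gives positive mass to $\{q=0\}$, the right side is infinite. Otherwise let

$$\phi(x)=\frac{x^{1+\lambda}-1-(1+\lambda)(x-1)}{\lambda},$$

with $\phi(x)=x\log x-x+1$ when $\lambda=0$. Since $\log\rho\le\rho-1$, we have $I_{1+\lambda}(p\|q)\le\int q\,\phi(p/q)$.

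The function $v\mapsto\phi(v^2)$ and its first derivative vanish at $1$, and its second derivative there is $4(1+\lambda)$. Its third derivative is $4(1+\lambda)(1+2\lambda)v^{2\lambda-1}$. Taylor's formula gives

$$\phi(x)=2(1+\lambda)(\sqrt x-1)^2+(1+\lambda)(1+2\lambda)\int_1^x(\sqrt x-\sqrt t)^2\,t^{\lambda-1}\,dt.\tag{4}$$

The integral is negative for $x<1$ and may then be dropped. Put $x=p/q$ and integrate against $q$. □

The next lemma allows each range of likelihood ratios to be handled by a different density.

**LEMMA 2.** *Suppose $h(p,q_j)\le\eta$ for all $j\ge1$, and let*

$$q=\sum_{j\ge1}\frac{q_j}{j(j+1)}.\tag{5}$$

*For all $\lambda\ge0$ and $M\ge1$,*

$$I_{1+\lambda}(p\|q)\le C_{\lambda,M}\Big(\eta^2+\sum_{j\ge1}(j^22^j)^\lambda\,\psi_{M2^j}(p,q_j)\Big),$$

*and one may take $C_{0,1}=4$.*

PROOF. By convexity, $\psi_t(p,q)\le h^2(p,q)\le\eta^2$. Let $T_j=M2^jj(j+1)$. For $t\ge T_j$ we have $tq\ge M2^jq_j$, and hence $\psi_t(p,q)\le\psi_{M2^j}(p,q_j)$. Split the integral in Lemma 1 at the points $T_j$, noting that $T_1=4M$ and $T_{j+1}\le6T_j$. When $\lambda=0$ and $M=1$, the resulting coefficients are at most $2+\log4$ and $\log6$. □

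Convexity of the family enters through the following lemma. A net of $N$ points approximates the average of any $m$ members of the family. As a result, about an $m$th part of its entropy suffices to dominate a single member up to a factor $m$.

**LEMMA 3.** *Let $B$ be a convex set of densities with an $\varepsilon$-net $q_1,\dots,q_N\in B$, and let $m\ge1$ be an integer.*

1. *For every $t\ge0$ there is a probability vector $w$ such that, for all $p\in B$,*
$$\sum_{z=1}^Nw_z\exp[-t\psi_m(p,q_z)]\ge N^{-1/m}\exp(-t\varepsilon^2).$$
2. *There is a set $S\subseteq B$ of at most $1+4N^{2/m}\log N$ points such that every $p\in B$ has $\psi_m(p,q)\le6\varepsilon^2$ for some $q\in S$.*
3. *If $\log N\le m$, there is a single $q\in B$ such that $\psi_{30m}(p,q)\le2\varepsilon^2$ for all $p\in B$.*

PROOF. For $a\ge0$, the function $x\mapsto(\sqrt x-\sqrt a)_+^2$ is convex and vanishes at $0$, so it is superadditive. If $\bar p$ is the average of $p_1,\dots,p_m$, it follows that

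$$\sum_{i=1}^m\psi_m(p_i,q)\le\int\big(\sqrt{m\bar p}-\sqrt{mq}\big)_+^2\le m\,h^2(\bar p,q).\tag{6}$$

Let $p_1,\dots,p_m$ be drawn independently from a finitely supported prior $\mu$ on $B$. Their average lies in $B$, so it is within $\varepsilon$ of some $q_z$. By (6),

$$\sum_z\Big(\int\exp[-t\psi_m(p,q_z)]\,d\mu(p)\Big)^m=\mathbb E\sum_z\exp\Big[-t\sum_i\psi_m(p_i,q_z)\Big]\ge\exp(-tm\varepsilon^2).$$

Thus for every such $\mu$, one of the $N$ integrals on the left is at least $N^{-1/m}\exp(-t\varepsilon^2)$. The minimax theorem for matrix games gives a vector $w$ that works for any given finite subset of $B$. Compactness of the simplex gives one that works for all of $B$. This proves part 1.

Now choose $t$ so that $\exp(t\varepsilon^2)=2N^{1/m}$, and let $Z_p=\{z:\psi_m(p,q_z)\le2\varepsilon^2\}$. The right side in part 1 equals $\frac12N^{-2/m}$, and the indices outside $Z_p$ contribute at most $\frac14N^{-2/m}$ to the left side. Hence

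$$w(Z_p)\ge\tfrac14N^{-2/m}\quad\text{for all }p\in B.\tag{7}$$

Draw $1+\lfloor4N^{2/m}\log N\rfloor$ indices independently from $w$. By (7), each of the $N$ sets $Z_{q_i}$ is missed with probability less than $1/N$, so some outcome meets them all. Let $S$ consist of the corresponding densities. Part 2 follows because

$$\psi_m^{1/2}(p,q)\le\psi_m^{1/2}(q_i,q)+h(p,q_i)$$

and $(\sqrt2+1)^2<6$.

For part 3, let $q=\sum_zw_zq_z$. Given $p$, let $q'$ be the average of the $q_z$ under $w$ conditioned on $Z_p$. By (7), $w(Z_p)\ge1/30$, so $30q\ge q'$. Therefore $\psi_{30m}(p,q)\le\psi_m(p,q')\le2\varepsilon^2$, the last step by convexity. □

### 4.2. *Relative entropy and orders up to two.*

PROOF OF THEOREM 2. We use the following Laplace transform bound, which follows from Lemma 1 of [6] as in the proof of Theorem 2 there. For any density $p$ and any prior $W$ on densities,

$$D_{KL}\Big(p^n\,\Big\|\int q^n\,dW(q)\Big)\le-\log\int\exp[-nD_{KL}(p\|q)]\,dW(q).\tag{8}$$

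Fix positive numbers $\varepsilon_0,\varepsilon_1,\dots$. Cover $\Theta$ by $\exp\mathscr K_{\varepsilon_0}$ convex subsets of diameter at most $\varepsilon_0$, and let $B$ be one of them. For each $j\ge1$, apply part 1 of Lemma 3 to an $\varepsilon_j$-net of $B$, with $m=2^j$ and $t=4n$. Draw $q_j$ from the resulting weights, independently for different $j$, and let $W$ be the law of the density (5).

By Lemma 2 and independence, for every $p\in B$,

$$\begin{aligned}\int\exp[-nD_{KL}(p\|q)]\,dW(q)&\ge\exp(-4n\varepsilon_0^2)\prod_{j\ge1}\mathbb E\exp[-4n\psi_{2^j}(p,q_j)]\\&\ge\exp\Big[-4n\varepsilon_0^2-\sum_{j\ge1}\big(2^{-j}\mathscr K_{\varepsilon_j}+4n\varepsilon_j^2\big)\Big].\end{aligned}$$

Mix the priors of the different sets $B$ uniformly, apply (8) and optimize each $\varepsilon_j$. This gives

$$R_n\le\sum_{j\ge0}2^{-j}F(2^{j+2}n).$$

The function $F$ is nondecreasing, and $F(at)\le aF(t)$ for $a\ge1$. So the $j$th term is at most $8n\int_{2^jn}^{2^{j+1}n}F(t)t^{-2}\,dt$, which proves the upper bound.

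For the lower bound, let $G$ be the supremum in (2). Whenever $n\varepsilon^2/8>G$ we have $\mathscr K_\varepsilon\le G$. Hence $F(n/8)\le2G$, and $F(n)\le16G$. □

We turn to Theorem 1. Let $k\ge1$ be a real number, large enough that $\eta=Lk^{-1/\alpha}$ satisfies $\eta^2\le1/2$. Then (3) reads

$$\mathscr K_{x\eta}\le kx^{-\alpha}\quad\text{for all }x>0.\tag{9}$$

In particular, $\Theta$ is covered by at most $\exp(k)$ convex subsets $B$ of diameter at most $\eta$. It suffices to prove the following for each of them.

> $(*)$ There is a set of at most $\exp(Ck)$ densities that contains, for each $p\in B$, some $q$ with $I_{1+\lambda}(p\|q)\le C\eta^2$.

Indeed, $(*)$ gives part 1 of the theorem for small $\varepsilon$, and monotonicity extends it to $\varepsilon\le1$. Part 2 then follows from (1) with $\varepsilon=n^{-1/(\alpha+2)}$. For the rest of this section, constants depend only on $\alpha$, $\lambda$ and exponents chosen in terms of them.

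PROOF OF $(*)$ FOR $\lambda\le1$. Here $\alpha\lambda<2$, so we may choose $\sigma$ with $\lambda/2<\sigma<1/\alpha$. Put

$$\varepsilon_j=\eta2^{-j\sigma},\qquad\ell_j=k2^{-j(1-\sigma\alpha)}.$$

By (9), $B$ has an $\varepsilon_j$-net of size $N_j$ with $\log N_j\le2^j\ell_j$. Apply Lemma 3 with $m=2^j$. If $\ell_j>1$, let $S_j$ be the set given by part 2. Otherwise let $S_j$ consist of the single density given by part 3. In both cases, each $p\in B$ has some $q_j\in S_j$ with $\psi_{30\cdot2^j}(p,q_j)\le6\varepsilon_j^2$.

By Lemma 2, the corresponding density (5) satisfies

$$I_{1+\lambda}(p\|q)\le C\eta^2\Big(1+\sum_{j\ge1}j^{2\lambda}2^{j(\lambda-2\sigma)}\Big)\le C\eta^2.$$

We have $\ell_j>1$ only for $j\le C\log k$, and for these $j$, $\log|S_j|\le C(\ell_j+j)$. So the logarithm of the number of possible densities $q$ is at most $C(k+\log^2k)\le Ck$. □

### 4.3. *Orders above two.*

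Now let $\lambda>1$ and $r=1+\lambda$. The condition $\alpha<1+1/\lambda$ allows us to fix $s$ with

$$1-1/r<s<1/\alpha.$$

We will find a reference density relative to which $B$ has small entropy in $L_r$.

It is enough to prove $(*)$ for the convex hull of each finite subset of $B$. To see this, note that the nonnegative functions in the unit ball of $L_2(\nu)$ form a weakly compact set. On it the map $g\mapsto\int p^{1+\lambda}g^{-2\lambda}$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous. Let $N=\lfloor\exp(Ck)\rfloor$. For each $p$, the $N$-tuples in which some $g_i$ makes this integral at most $\exp(\lambda C\eta^2)$ form a compact set. If every finite collection of these sets has a common point, then they all do. Increasing each $g_i^2$ to a probability density then gives $(*)$.

So let $B$ be the convex hull of finitely many densities, not all equal. Let $p_0$ be their average, and restrict $Y$ to $\{p_0>0\}$. The set $A=B-B$ is a symmetric convex body in its finite-dimensional span $V$. Call a density $u$ *admissible* if $u\ge(1-\eta^2)p_0$, and for $t\ge1$ put

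$$\|f\|_{t,u}=\Big(\eta^{-2}\int|f/u|^t\,u\Big)^{1/t}.$$

These norms are finite on $V$, since every member of $V$ is bounded by a multiple of $p_0$.

For $b>0$, the *entropy number* $e_b(S,\|\cdot\|)$ is the infimum of those $\varepsilon$ for which $S$ can be covered by at most $\exp(b)$ sets of diameter at most $\varepsilon$. We use three standard properties. In the last two, $U$ is the unit ball of a norm $\|\cdot\|'$ on a $d$-dimensional space containing $S$.

$$e_{b+b'}(S+S',\|\cdot\|)\le e_b(S,\|\cdot\|)+e_{b'}(S',\|\cdot\|),\tag{10}$$

$$e_{b+b'}(S,\|\cdot\|)\le e_b(S,\|\cdot\|')\;e_{b'}(U,\|\cdot\|),\tag{11}$$

$$e_b(U,\|\cdot\|')\le6\exp(-b/d).\tag{12}$$

We also use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [12]. If $U$ is the unit ball of a Euclidean space and $G$ is a standard Gaussian vector in that space, then for every norm and every $b>0$,

$$e_b(U,\|\cdot\|)\le Cb^{-1/2}\,\mathbb E\|G\|,\tag{13}$$

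with an absolute constant $C$.

**LEMMA 4.** *Let $\gamma_0>1/2$, and let $A$ be a symmetric convex body in a Euclidean space $V$. There is an orthogonal decomposition $V=E_0\oplus\dots\oplus E_J$, with $\dim E_j\le2^j$, such that the projections $A_j$ of $A$ on $E_j$ satisfy, in the Euclidean norm,*

$$e_b(A_j)\le C(2^j/b)^{\gamma_0}\,e_{2^j}(A)\quad\text{for }0<b\le2^j.$$

*The constant depends only on $\gamma_0$.*

This follows from a theorem of Pisier, and we prove it in the Appendix.

For admissible $u$, define

$$\Lambda(u)=\sup_{b>0}\,(b/k)^s\,e_b(A,\|\cdot\|_{2,u}).$$

By (12) this is finite, although at this point it may depend on the dimension of $V$. Write $\langle x\rangle=\max(x,1/x)$. The next lemma passes from $L_2$ to $L_r$. It combines a change of density with (13), in the manner of Bourgain, Lindenstrauss and Milman [4].

**LEMMA 5.** *Let $\delta>0$ be sufficiently small in terms of $r$ and $s$. For every admissible $u$ there is an admissible $u'$ such that*

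$$e_b(A,\|\cdot\|_{r,u'})\le C\Lambda(u)\,(k/b)^s\langle b/k\rangle^\delta\quad\text{for all }b>0.$$

*The constant depends only on $r$, $s$ and $\delta$.*

PROOF. For $r_1>r$, define $\vartheta\in(0,1)$ by $1/r=(1-\vartheta)/2+\vartheta/r_1$. As $r_1\to\infty$, $\vartheta\to1-2/r$. Since $s>1-1/r$, we can fix $r_1$ and $\gamma_0>1/2$ so that $\gamma=\gamma_0+\vartheta/2$ is less than $s$. We require that $\delta<1$ and

$$\delta+\gamma(1+\delta)<s.\tag{14}$$

Apply Lemma 4 in the Euclidean norm $\|\cdot\|_{2,u}$. Put $d_j=2^j$ and $a_j=c\langle d_j/k\rangle^{-2\delta}$, with $c=c(\delta)$ chosen so that $\sum_ja_j\le1$. Let $\kappa_j$ be the sum of the squares of the functions in an orthonormal basis of $E_j$, and let $\kappa=\sum_ja_j\kappa_j/d_j$. Then $\int\kappa_j/u\le\eta^2d_j$ and $\int\kappa/u\le\eta^2$. Define

$$u'=\frac12\Big[u+\frac\kappa u+\Big(1-\int\frac\kappa u\Big)p_0\Big].$$

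This is an admissible density, and it satisfies $u'\ge u/2$ and $(u')^2\ge\kappa\ge a_j\kappa_j/d_j$.

Let $U_j$ be the Euclidean unit ball of $E_j$, and let $G$ be a standard Gaussian vector in $E_j$. The variable $G(y)$ is normal with variance $\kappa_j(y)$, so

$$\mathbb E\|G\|_{r_1,u'}^{r_1}=C\eta^{-2}\int\Big(\frac{\kappa_j}{(u')^2}\Big)^{r_1/2-1}\frac{\kappa_j}{u'}\le C\Big(\frac{d_j}{a_j}\Big)^{r_1/2}.$$

By (13), $e_b(U_j,\|\cdot\|_{r_1,u'})\le C(d_j/(a_jb))^{1/2}$. The diameter of $U_j$ in $\|\cdot\|_{2,u'}$ is at most $2\sqrt2$, so Hölder's inequality gives

$$e_b(U_j,\|\cdot\|_{r,u'})\le Ca_j^{-1/2}(d_j/b)^{\vartheta/2}.$$

Combining this with Lemma 4 by means of (11), we find

$$e_b(A_j,\|\cdot\|_{r,u'})\le C\Lambda(u)\,a_j^{-1/2}(k/d_j)^s(d_j/b)^\gamma\quad\text{for }0<b\le d_j.\tag{15}$$

For $b>d_j$, (11) and (12) show that (15) holds with its last factor replaced by $\exp(-b/d_j)$.

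Now fix $b>0$, and put $x_j=d_j/b$ and $b_j=b\langle x_j\rangle^{-\delta}$. Then $\sum_jb_j\le C_1b$ for a constant $C_1=C_1(\delta)$, and

$$a_j^{-1/2}(k/d_j)^s\le C(k/b)^s\langle b/k\rangle^\delta\langle x_j\rangle^\delta x_j^{-s}.$$

Since $A\subseteq\sum_jA_j$, we may apply (10), using $b_j$ for the $j$th summand. It follows that $e_{C_1b}(A,\|\cdot\|_{r,u'})$ is at most

$$C\Lambda(u)(k/b)^s\langle b/k\rangle^\delta\Big[\sum_{x_j\ge1}x_j^{\delta-s+\gamma(1+\delta)}+\sum_{x_j<1}x_j^{-\delta-s}\exp\big(-x_j^{\delta-1}\big)\Big].$$

The $x_j$ form a geometric progression with ratio $2$. By (14) and $\delta<1$, both sums are bounded independently of $b$ and $J$. Replacing $b$ by $b/C_1$ completes the proof. □

We now interpolate between this $L_r$ bound and the Hellinger bound, and recover the $L_2$ bound with a smaller constant. The device is modelled on Maurey's extrapolation method [10].

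**LEMMA 6.** *There is an admissible $u$ with $\Lambda(u)\le C$, where $C$ depends only on $\alpha$ and $\lambda$.*

PROOF. Define $\theta\in(0,1)$ by $1/2=\theta+(1-\theta)/r$, and let $\beta=\min(s,\,1/\alpha-s)$. Take $\delta\le\beta\theta$ in Lemma 5. Let $u$ be admissible, and let $u'$ be the density that the lemma provides.

Fix $b>0$ and put

$$x=\min\{1,(k/b)^{1/\alpha}\}\le(k/b)^s\langle b/k\rangle^{-\beta}.$$

By (9) and the bound on the diameter of $B$, we can cover $B$ by at most $\exp(b)$ sets of Hellinger diameter at most $x\eta$. Since $B\subseteq p_0+A$, Lemma 5 gives a second cover. Intersecting the two, we obtain at most $\exp(2b)$ subsets of $B$ such that any $p,p'$ in the same subset satisfy

$$h(p,p')\le x\eta,\qquad\|p-p'\|_{r,u'}\le C\Lambda(u)(k/b)^s\langle b/k\rangle^\delta.$$

Let $f=p-p'$ and $\Delta=|\sqrt p-\sqrt{p'}|$. Then $|f|\le f_1+f_2$, where

$$f_1=\Delta\big(|\sqrt p-\sqrt{p_0}|+|\sqrt{p'}-\sqrt{p_0}|\big),\qquad f_2=2\Delta\sqrt{p_0}.$$

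The Cauchy–Schwarz inequality gives $\|f_1\|_{1,u'}\le2x$, and $u'\ge p_0/2$ gives $\|f_2\|_{2,u'}\le3x$. On the set where $f_1\le f_2$ we use $|f|\le2f_2$. On its complement we use $|f|\le2f_1$ and Hölder's inequality. Thus

$$\|f\|_{2,u'}\le6x+(4x)^\theta\|f\|_{r,u'}^{1-\theta}\le C(k/b)^s\big(1+\Lambda(u)^{1-\theta}\big).$$

This bounds $e_{2b}(B,\|\cdot\|_{2,u'})$. By (10), twice the same quantity bounds $e_{4b}(A,\|\cdot\|_{2,u'})$. As $b$ was arbitrary,

$$\Lambda(u')\le C\big(1+\Lambda(u)^{1-\theta}\big).$$

The infimum $\Lambda_*$ of $\Lambda$ over admissible densities is finite and satisfies $\Lambda_*\le C(1+\Lambda_*^{1-\theta})$. It is therefore bounded by a constant. □

PROOF OF $(*)$ FOR $\lambda>1$. Take $u$ from Lemma 6 and apply Lemma 5 with $b=k$. This covers $B$ by at most $\exp(k)$ subsets of diameter at most $C$ in $\|\cdot\|_{r,u'}$. In each subset choose a density $p'$, and let $q=(p'+u')/2$.

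Let $p$ belong to the same subset. Admissibility gives $h^2(u',p_0)\le\int|u'-p_0|\le2\eta^2$, and so $h(p,q)\le C\eta$. We also have

$$\phi(x)\le C\big[(\sqrt x-1)^2+(x-2)_+^r\big],$$

by (4) for $x\le3$ and directly for $x>3$. Since $p/q-2\le(p-p')/q$ and $q\ge u'/2$,

$$I_{1+\lambda}(p\|q)\le\int q\,\phi(p/q)\le Ch^2(p,q)+C\eta^2\|p-p'\|_{r,u'}^r\le C\eta^2.$$

This proves $(*)$ and completes the proof of Theorem 1. □

The second branch of $\alpha^*$ is the Sobolev exponent. A ball of functions on $[0,1]^d$ with $m$ derivatives in $L_1$ has entropy exponent $d/m$, and it is compact in $L_{1+\lambda}$, with the same exponent, when $d/m<1+1/\lambda$; see Birman and Solomjak [3]. The first branch is more generous than this rule when $\lambda<1$.

## 5. Growth rates for the relative entropy risk.

The two bounds in Theorem 2 match under a doubling condition on the entropy.

**COROLLARY 1.** *Let $\Theta$ be convex, and suppose $1+\mathscr K_{\varepsilon/2}\le M(1+\mathscr K_\varepsilon)$ for all $\varepsilon>0$. Then, for all $n$,*

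$$F(n)/16-\log2\le R_n\le11M\,(1+F(n)).$$

PROOF. Replacing $\varepsilon$ by $\varepsilon/2$ in the definition of $F$ gives $1+F(4Mt)\le M(1+F(t))$. Split the integral in Theorem 2 at the points $(4M)^in$, $i\ge0$. The $i$th piece contributes at most $8\cdot4^{-i}M(1+F(n))$ to the upper bound. □

The corollary applies to all the entropies $\varepsilon^{-\alpha}l(1/\varepsilon)$, with $l$ slowly varying, considered in part 2 of Theorem 5 of [6]. For convex families, the sharp conclusion 2(a) of that theorem therefore holds without either of its assumptions on likelihood ratios.

The instantaneous risk follows by the standard arguments of Barron [1] and Yang and Barron [17].

**COROLLARY 2.** *Let $\Theta$ be convex with $\mathscr K_\varepsilon\asymp\varepsilon^{-\alpha}$, $\alpha>0$. The minimax risk of estimating $p\in\Theta$ from $n$ observations has order $n^{-2/(\alpha+2)}$, both for the loss $D_{KL}(p\|\hat p)$ and for the loss $h^2(p,\hat p)$.*

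PROOF. Average the $n+1$ predictive densities of a nearly optimal strategy for $n+1$ observations. By the chain rule and convexity of $D_{KL}$, the minimax relative entropy risk is at most $R_{n+1}/(n+1)$. Theorem 1 then gives the upper bound.

For the lower bound, let $\varepsilon=cn^{-1/(\alpha+2)}$. If $c$ is small, $\Theta$ contains $N$ points at mutual distances greater than $2\varepsilon$, with $\log N\ge2(R_n+\log2)$. Under the uniform prior on these points the mutual information is at most $R_n$. By Fano's inequality, any estimator has Hellinger error at least $\varepsilon$ with probability at least $1/2$. Since $h^2\le D_{KL}$, both claims follow. □

## 6. Examples.

We first show that the curve $\alpha^*$ cannot be improved.

**THEOREM 3.** *Let $\lambda>0$ and $\alpha\ge\alpha^*(\lambda)$, with $(\lambda,\alpha)\ne(1,2)$. There is a convex family of densities on $[0,1]$, all bounded below by $1/2$, that satisfies (3) and has $R_n^{(\lambda)}=\infty$ for every $n\ge1$.*

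PROOF. It is enough to treat $\lambda\ne1$ and $\alpha=\alpha^*(\lambda)$. Larger values of $\alpha$ are then immediate, and the case $\lambda=1$, $\alpha>2$ follows from the case $\lambda=2/\alpha$ by monotonicity in $\lambda$.

Let $\delta_1,\delta_2,\dots$ be positive numbers with sum at most $1/2$. Let $\Theta$ consist of the densities

$$p=1+\sum_{j\ge1}\Big(g_j-\int g_j\Big),$$

where $g_j\ge0$ is constant on the dyadic intervals of length $2^{-j}$ and $\int g_j\le\delta_j$. This family is convex, and $p\ge\frac12+\sum_jg_j$.

Given any density $q$, choose for each $j$ a dyadic interval of length $2^{-j}$ and $q$-probability at most $2^{-j}$. Let $g_j$ equal $2^j\delta_j$ on that interval and $0$ elsewhere. By superadditivity of $x^{1+\lambda}$ and Jensen's inequality,

$$\rho_{1+\lambda}(p,q)\ge\sum_j\int g_j^{1+\lambda}q^{-\lambda}\ge\sum_j\delta_j^{1+\lambda}2^{j\lambda}.\tag{16}$$

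Let $s=\lambda/(1+\lambda)$. Take $\delta_j=c2^{-js}$ if $\lambda>1$, and $\delta_j=c(j2^j)^{-s}$ if $\lambda<1$. The terms of (16) are constant in the first case and proportional to $j^{-\lambda}$ in the second. In both cases the series diverges, so $R_1^{(\lambda)}=\infty$.

It remains to bound the entropy. On $\Theta$ the Hellinger distance is at most the $L_2$ distance. Rounding the values of $g_j$ down to multiples of $\varepsilon_j^2/\delta_j$ changes $g_j$, and hence $p$, by at most $\varepsilon_j$ in $L_2$. The rounded function is specified by $2^j$ nonnegative integers with sum at most $2^jx_j$, where $x_j=\delta_j^2/\varepsilon_j^2$. The logarithm of the number of possibilities is therefore at most

$$2^j\min\{H(x_j),\,(j+1)x_j\},\qquad H(x)=(1+x)\log(1+x)-x\log x.\tag{17}$$

Fix an integer $J\ge1$, and let $\varepsilon_j=\varepsilon2^{-\sigma|j-J|}$ with $0<\sigma<|s-1/2|$.

If $\lambda>1$, then $s>1/2$. Take $\varepsilon=\delta_J$ and round at every level. The total error is at most $C\varepsilon$. For $j\le J$ we have $H(x_j)\le C(1+J-j)$, and for $j>J$ we have $H(x_j)\le C(j-J)2^{-2(s-\sigma)(j-J)}$. Since $2(s-\sigma)>1$, the sum of (17) over $j$ is at most

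$$C2^J\le C\varepsilon^{-1/s}=C\varepsilon^{-(1+1/\lambda)}.$$

If $\lambda<1$, then $s<1/2$. Take $\varepsilon^2=\delta_J$. Discarding the levels $j>J$ changes $p$ by at most $C\varepsilon^2$ in $L_1$, and so by at most $C\varepsilon$ in Hellinger distance. Round the remaining levels. Since $2(s+\sigma)<1$, the sum of (17) over $j\le J$ is at most

$$CJ2^J\delta_J^2/\varepsilon^2\le C\delta_J^{1-1/s}=C\varepsilon^{-2/\lambda}.$$

In both cases the values of $\varepsilon$ for consecutive $J$ have bounded ratio, and (3) follows. □

**EXAMPLE 1.** Convexity is needed for every $\alpha>0$, as a variant of Example 1 of [6] shows. For $j\ge1$ and $1\le i\le M_j=\lceil\exp(2^{j\alpha})\rceil$, let $p_{j,i}$ put mass $4^{-j}$ on the point $(j,i)$ and the remaining mass on a common point $0$. Then $\mathscr K_\varepsilon\asymp\varepsilon^{-\alpha}$.

For any $q$ and $j$, some $i$ has $\rho_{1+\lambda}(p_{j,i},q)\ge4^{-j(1+\lambda)}M_j^\lambda$. So the affinity condition fails for all $\lambda>0$. Under the uniform prior on level $j$, the mutual information is $[1-(1-4^{-j})^n]\log M_j$. Taking $4^j\asymp n$ gives $R_n\ge cn^{\alpha/2}$, which exceeds the rate in Theorem 1 by a power of $n$.

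**EXAMPLE 2.** The integral in Theorem 2 cannot be replaced by a multiple of $F(n)$. Let $\Theta$ be the set of all distributions on $d\ge2n$ points. Then $F(t)\le2t$ for all $t$, and (12) gives $F(t)\le Cd\log(2t/d)$ for $t\ge d$. Theorem 2 yields $R_n\le Cn\log(d/n)$.

Now take $n$ disjoint blocks of $\lfloor d/n\rfloor$ points. Choose one point at random from each block, and let $p$ be uniform on the chosen points. The sample visits at least half of the blocks on average, so the mutual information is at least $(n/2)\log\lfloor d/n\rfloor$. Thus the upper bound has the right order, while $F(n)\le2n$.

## 7. Discussion and open problems.

A convex family with polynomial Hellinger entropy always satisfies the affinity boundedness condition for some $\lambda>0$. For each order, Theorems 1 and 3 give a dichotomy: either the entropy bound forces the risk to be $O(n^{\alpha/(\alpha+2)})$, or it does not even force the risk to be finite. Since the risk is monotone in the family, the upper bounds also apply to a nonconvex family through the entropy of its convex hull.

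We have not settled the corner $\lambda=1$, $\alpha=2$, where the two branches of $\alpha^*$ meet. The question there is whether a convex family with $\mathscr K_\varepsilon=O(\varepsilon^{-2})$ must lie within bounded $\chi^2$-divergence of a single density. Both of our upper bound arguments need strict inequality, and so does the entropy estimate in Theorem 3.

Corollary 2 relies on the chain rule for relative entropy, and we make no claim about the instantaneous risk when $\lambda>0$. Finally, the covers in Theorem 1 come from minimax and compactness arguments. It would be useful to construct them explicitly for particular mixture models.

## APPENDIX

PROOF OF LEMMA 4. We use Pisier's theorem on regular ellipsoids ([13], Corollary 7.16), in the following form. For each $\gamma_0>1/2$ there is a constant $c_0\ge1$ such that every symmetric convex body $K$ of dimension $d$ has a centered ellipsoid $\mathcal E$ with this property: for all $t\ge1$, $K$ can be covered by at most $\exp(c_0dt^{-1/\gamma_0})$ translates of $t\mathcal E$, and $\mathcal E$ can be covered by at most the same number of translates of $tK$. We apply it while repeatedly halving the dimension, a procedure familiar from work such as that of Milman and Pisier [11].

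Let $J$ be the least integer with $2^J\ge\dim V$, and put $V_J=V$. Suppose that $j\ge1$ and that $V_j$ has been defined, with $2^{j-1}<\dim V_j\le2^j$. Let $K$ be the projection of $A$ on $V_j$, and let $\mathcal E$ be its ellipsoid. Let $V_{j-1}$ be the span of the $2^{j-1}$ longest principal axes of $\mathcal E$, and let $E_j$ be the span of the others. Write $\tau$ for the length of the longest semiaxis in $E_j$.

Then $\mathcal E$ contains the ball of radius $\tau$ in $V_{j-1}$. On the other hand, for any $\varepsilon>e_{2^j}(A)$, the case $t=1$ of Pisier's theorem shows that $\mathcal E$ is covered by at most $\exp[(c_0+1)2^j]$ sets of diameter at most $\varepsilon$. Comparing volumes in $V_{j-1}$ gives

$$(\tau/\varepsilon)^{2^{j-1}}\le\exp[(c_0+1)2^j].$$

Hence $\tau\le\exp(2c_0+2)\,e_{2^j}(A)$.

For $0<b\le2^j$, put $t=(c_02^j/b)^{\gamma_0}\ge1$. Then $K$ is covered by at most $\exp(b)$ translates of $t\mathcal E$. Their projections on $E_j$ cover $A_j$ and have diameter $2t\tau$. This is the required bound.

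The procedure ends with a line $E_0=V_0$. For any $\varepsilon>e_1(A)$, the interval $A_0$ is covered by two sets of diameter at most $\varepsilon$. Its length is therefore at most $2e_1(A)$, which gives the bound for $j=0$. □
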